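\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\cF{{\cal F}}
\def\cH{{\cal H}}
\def\cN{{\cal N}}
\def\cR{{\cal R}}
\def\cU{{\cal U}}
\def\cX{{\cal X}}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\one{{\bf 1}}
\def\bx{{\bf x}}
\def\rank{{\rm rank}\,}
\def\pf{\noindent{\bf Proof. }}
\def\qed{\hfill$\square$\par\medskip}

\begin{document}

\title{\bf On complexity and invariance of deep neural networks with given numbers of nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the number of nodes at each layer limits the complexity of a deep ReLU network that is certifiably invariant to perturbations of its input. Consider networks of a fixed depth with $n_l$ nodes at layer $l$ and weight matrices of spectral norm at most one. Let $n=\max_l n_l$ and $r_l=\min(n_{l-1},n_l)$. We prove that the largest number of inputs which can be labelled arbitrarily with margin $\epsilon$ is
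\[
\max_l\ \min\{\,n_{l-1}n_l,\ r_lr_{l+1}/\epsilon^2\,\}
\]
up to a factor $n^{o(1)}$. This holds whenever the input and hidden layers have at least $4\lceil\log_2 n\rceil$ nodes and $\epsilon$ is below a threshold $n^{-o(1)}$. In particular, networks of width $n$ shatter $n^{2-o(1)}$ points with margin $n^{-o(1)}$, where earlier constructions give $n^{1+o(1)}$ points. Hence the power of the width in spectrally normalized generalization bounds is optimal. The proof stores a locally decodable code in a weight matrix. The numbers $r_l$ also determine the largest total variation of the gradient.
\end{abstract}

\section{Introduction}

A deep neural network (DNN) is expected to do two things at once. It should be complex enough to separate the classes of a large data set, and its output should change little when the input is perturbed. Taken alone, the first property is well understood. The number of linear regions of a ReLU network can grow exponentially with the depth \citep{mon}. At a fixed depth, the number of points that it can label arbitrarily equals its number of weights, under mild conditions and up to logarithms \citep{bhlm,ver20}. For threshold units, \citet{bv} give a capacity formula for every architecture. None of these results restricts the sensitivity of the network to its input.

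\citet{kk} asked how the numbers of nodes should be chosen when complexity and invariance are both wanted. They showed that, for random weights, the largest jump of the gradient occurs at the narrowest layer, and they suggested using layers of very different sizes. Their theorem does not say how much complexity a given architecture can have at a given level of invariance. That is the question we answer.

We measure invariance by the standard certificate, the product of the spectral norms of the weight matrices \citep{miy,tsu}. If this product is at most one and $|f(\bx)|\ge\epsilon$, then no transformation that moves $\bx$ by less than $\epsilon$ changes the predicted class. We measure complexity by the largest number $D(\epsilon)$ of points that can be labelled arbitrarily with margin $\epsilon$. Our main result is a formula for $D(\epsilon)$ in terms of all the numbers of nodes, sharp up to a subpolynomial factor. Each hidden layer contributes the product of the largest possible ranks of its incoming and outgoing matrices, divided by $\epsilon^2$, until its incoming weights are used up.

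The answer is new even when every layer has $n$ nodes. In this case the generalization bounds of \citet{bft} and \citet{nbs} are of order $n^2/\epsilon^2$. The best lower bounds known to us are of order $n/\epsilon^2$. They are due to \citet{grs} for vector outputs, and to \citet{dg} and \citet{vss} for scalar outputs. The smaller order is the correct one for a single hidden layer \citep{vss}, and \citet{dg} prove an upper bound of this kind for deep networks with smooth activation functions. We show that for ReLU the larger power of $n$ is correct as soon as there are two hidden layers. So certified invariance at radius $n^{-o(1)}$ costs such a network almost none of its capacity.

The closest upper bound to ours is in a recent preprint \citep{pre}. It controls the Rademacher complexity under operator and Frobenius norm constraints by the sum of the products of the squared Frobenius norms of consecutive matrices. Thus products of consecutive layers have appeared in an upper bound before. We give a separate proof, because we need unrestricted biases and a layerwise minimum with the number of weights. It uses ideas from the random descriptions of \citet{dg} and the node sampling of \citet{suz}.

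Our main contribution is the lower bound. \citet{ms} obtain large lower bounds when a matrix is followed by an arbitrary Lipschitz function. Here that function must itself be a small normalized network. We build it from the low degree extension of \citet{bfls} and its decoding along lines \citep{bf}, which is a locally decodable code in the sense of \citet{kt}.

Section 2 states the results and explains the construction. Section 3 applies them to particular architectures and to arbitrary data sets, and Section 4 concludes. All proofs are in the Appendix.

\section{Complexity and Invariance for Deep Neural Networks}

We first fix the class of networks. We then identify the relevant parameters of an architecture through the variation of gradients, and state the main theorem in terms of them.

\subsection{Spectrally Normalized Networks}

Let $\cX$ be the Euclidean unit ball of $\R^p$ and let $\sigma(z)=\max(z,0)$ act entrywise. A DNN with $L$ hidden layers is given by $h^{(0)}=\bx$,
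\[
z^{(l)}=b^{(l)}+W^{(l)}h^{(l-1)},\qquad h^{(l)}=\sigma(z^{(l)}),\qquad f(\bx)=z^{(L+1)},
\]
where $W^{(l)}$ is an $n_l\times n_{l-1}$ matrix, $n_0=p$ and $n_{L+1}=1$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For the parameter $\theta$ consisting of all weights and biases, put
\[
S(\theta)=\prod_{l=1}^{L+1}\|W^{(l)}\|.
\]
Let $\cF$ be the set of functions computed by this architecture with $S(\theta)\le1$. The biases are unrestricted. Every $f\in\cF$ is $1$-Lipschitz. Since $\sigma$ is positively homogeneous, we get the same set by requiring $\|W^{(l)}\|\le1$ for every $l$. The largest possible rank of $W^{(l)}$ is
\[
r_l=\min(n_{l-1},n_l),\qquad l=1,\ldots,L+1.
\]
Throughout, $C$ denotes a positive absolute constant and $C_L$ a constant depending only on $L$. Their values may change from line to line.

\subsection{Variation of Gradients}

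Let $g$ be the restriction of $f$ to a segment in $\cX$, parametrized by length. The jumps $g'(t+)-g'(t-)$ are the normalized gradient differences of \citet{kk}. Let $V$ be the supremum of the sum of their absolute values, over all segments and all $f\in\cF$.

\begin{proposition}\label{pr:var}
If $n_1,\ldots,n_L\ge12$, then for every $p\ge1$,
\[
C^{-L}\sqrt{r_2\cdots r_L}\ \le\ V\ \le\ 2\sqrt{r_2\cdots r_L}.
\]
\end{proposition}

The upper bound follows from an argument of \citet{hcc}. The lower bound shows that the nodes of a layer count only as far as a neighbouring layer matches them. For example, if the hidden widths first increase and then decrease, then $r_2\cdots r_L$ is the product of all of them except the largest.

\subsection{Asymptotic Property of Complexity under Invariance}

Points $\bx_1,\ldots,\bx_m\in\cX$ are {\em shattered with margin} $\epsilon$ if there are thresholds $s_1,\ldots,s_m$ such that, for every $y\in\{-1,1\}^m$, some $f\in\cF$ satisfies $y_i(f(\bx_i)-s_i)\ge\epsilon$ for all $i$. The largest such $m$ is the fat-shattering dimension $D(\epsilon)$. It governs the sample size needed to learn $\cF$ \citep{ab}. Our lower bounds use $s_i=0$, so each label is then constant on the open ball of radius $\epsilon$ around its point. Define
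\[
\Phi(\epsilon)=\max_{1\le l\le L}\ \min\left\{n_{l-1}n_l,\ \frac{r_lr_{l+1}}{\epsilon^2}\right\},
\qquad N=\Phi(1)=\max_{1\le l\le L}r_lr_{l+1}.
\]
Let $n=\max(16,n_0,\ldots,n_L)$ and $\Lambda_n=\exp\sqrt{\log n\,\log\log n}$, so that $\Lambda_n=n^{o(1)}$. We assume that
\begin{equation}\label{eq:ass}
n_l\ge4\lceil\log_2n\rceil,\qquad l=0,\ldots,L.
\end{equation}
Our main result is the following.

\begin{theorem}\label{th:main}
There is an absolute constant $c_0$ such that, under (\ref{eq:ass}) and for all $0<\epsilon\le\Lambda_n^{-c_0}$,
\[
\Lambda_n^{-c_0}\,\Phi(\epsilon)\ \le\ D(\epsilon)\ \le\ C_L(\log n)^{2L+6}\,\Phi(\epsilon).
\]
The upper bound holds for every architecture and every $0<\epsilon\le1$.
\end{theorem}

The same analysis gives the worst case Rademacher complexity
\[
\cR_m=\sup_{\bx_1,\ldots,\bx_m\in\cX}{\rm E}\sup_{f\in\cF,\ |f(0)|\le1}\ \frac1m\sum_{i=1}^m\xi_if(\bx_i),
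\]
where the $\xi_i$ are independent uniform signs.

\begin{corollary}\label{co:rad}
Under (\ref{eq:ass}), for every $m\ge N$,
\[
\Lambda_n^{-C}\sqrt{N/m}\ \le\ \cR_m\ \le\ C_L\{\log(mn)\}^{L+4}\sqrt{N/m}.
\]
\end{corollary}

Thus $N$ is the effective number of parameters of a spectrally normalized DNN.

\subsection{Remarks}

We explain the lower bound for equal widths. Suppose that an $n\times n$ table of random labels is stored in a matrix of spectral norm one. Its entries have size about $n^{-1/2}$, so a network that reads one entry has margin about $n^{-1/2}$. This is the order $n/\epsilon^2$ known before. A whole column, however, has norm of order one. We therefore store in each column a codeword from which any one label can be recomputed in many ways. Each way takes the parity of a small group of entries, and the groups cover the column evenly. Averaging over the groups uses the full norm of the column.

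The groups depend on which label is requested, while the wiring of the network is fixed. We use a code for which the groups of one label are translates of those of any other. In the Walsh--Hadamard basis a translation only changes signs, and one ReLU layer can change the signs of a vector with evenly spread entries at logarithmic cost. Giving the stored bits random signs spreads the entries evenly and changes no parity.

Some condition like (\ref{eq:ass}) is necessary. Shattered points are at distance at least $2\epsilon$ from each other, so $D(\epsilon)\le(1+1/\epsilon)^p$. In particular, the lower bound cannot hold for all architectures when $p$ is fixed, as it is in the asymptotics of \citet{kk}. Note also that the upper bounds concern invariance certified by $S(\theta)$. A network may be more invariant than this certificate shows.

\section{Examples}

In Sections 3.1 and 3.2, $L$ is fixed and (\ref{eq:ass}) holds.

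\subsection{Equal Numbers of Nodes}

Let $n_1=\cdots=n_L=n\ge p$. Then
\[
N=p\quad(L=1),\qquad N=pn\quad(L=2),\qquad N=n^2\quad(L\ge3).
\]
Suppose that $L\ge3$, or that $L=2$ and $p=n$. Then $D(\epsilon)=n^{2+o(1)}$ for all $\epsilon\le\Lambda_n^{-c_0}$, which is also the capacity without any norm constraint. By Corollary \ref{co:rad}, a Rademacher bound of the form $C_Ln^{\gamma}/\sqrt m$ is false for every $\gamma<1$. The bounds of \citet{bft} and \citet{nbs} have $\gamma=1$ up to logarithms.

\subsection{Unequal Numbers of Nodes}

If $p\ge n_1\ge\cdots\ge n_L$ and $L\ge2$, then
\[
\Phi(\epsilon)=\min\{pn_1,\ n_1n_2/\epsilon^2\}.
\]
The layers above the second play no role, although they include the narrowest one when $L\ge3$.

For a general architecture, let $P$ be the number of weights and let $\mu_l=\max(n_{l-1},n_{l+1})$. Since $r_lr_{l+1}\le\min(n_l,\mu_l)^2$ and $P\ge n_l\mu_l$,
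\[
N/P\ \le\ \max_{1\le l\le L}\ \min(n_l/\mu_l,\ \mu_l/n_l).
\]
Suppose that $n_l=n^{\alpha_l}$ with distinct positive exponents $\alpha_0,\ldots,\alpha_L$. Then $N$ is smaller than $P$ by a power of $n$, whereas equal widths and $L\ge2$ give $N$ of the order of $P$. So for a fixed budget of weights and a large certified radius, making all layers very different in size is wasteful. This goes against the design suggestion of \citet{kk}, though not against their theorem on random networks.

\subsection{Arbitrary Data}

Theorem \ref{th:main} lets us choose the shattered points. In moderate dimension, the construction works for any data set with separated classes.

\begin{theorem}\label{th:data}
Let $m\ge16$ and $0<\delta\le1$. Let $\bx_1,\ldots,\bx_m\in\cX$ have labels $y_i\in\{-1,1\}$, with $\|\bx_i-\bx_j\|\ge\delta$ whenever $y_i\ne y_j$. Put $K=(\Lambda_m\,p/\delta)^{c_1}$, where $c_1$ is a sufficiently large absolute constant. Then there is a DNN with six hidden layers of at most $K\sqrt m$ nodes each such that $S(\theta)\le1$ and $y_if(\bx_i)\ge1/K$ for all $i$.
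\end{theorem}

When $p/\delta=m^{o(1)}$, the width is $m^{1/2+o(1)}$ and the certified radius is $m^{-o(1)}$. Width of order $\sqrt m$ was known to suffice for fitting without a norm constraint \citep{ysj}. At a fixed depth the exponent $1/2$ cannot be lowered, even without the constraint \citep{bhlm}.

\section{Concluding Remarks}

The numbers of nodes act on a spectrally normalized DNN through the ranks $r_l$. The variation of its gradient is governed by the product $r_2\cdots r_L$, and its statistical complexity by the largest product of two consecutive ranks. Three equally wide hidden layers reach nearly the full capacity of their weights together with a nearly constant certified radius.

Three questions remain. For $\epsilon>\Lambda_n^{-c_0}$ we prove only the upper bound, and our method would need better locally decodable codes to reach a constant margin. We do not determine $D(\epsilon)$ when some layer has a bounded number of nodes. Finally, our lower bounds show that certain networks exist, and we do not know whether training finds them.

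\newpage
\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{pr:var}}

For a continuous piecewise linear function $u$ on an interval, let $|u|_*$ be the total variation of $u'$ extended by zero to $\R$. This is a seminorm which vanishes on constants. Consider a maximal interval on which $u\le0$. The extended derivative is nonpositive just before it and nonnegative just after it, so replacing $u'$ by zero there does not increase the variation. Hence $|\sigma(u)|_*\le|u|_*$. Along a segment, the vector $(|z^{(1)}_j|_*)_j$ has norm at most $2\|W^{(1)}\|$. By the Cauchy--Schwarz inequality, each later matrix multiplies this norm by at most $\|W^{(l)}\|_F\le\sqrt{r_l}\|W^{(l)}\|$. Since $r_{L+1}=1$, the upper bound follows.

For the lower bound, let $k_l\ge3$ be the largest odd integer with $2(k_l+3)\le n_l$. Then $k_l\ge n_l/6$. Put
\[
\phi_k(s)=(|s-i/k|)_{i=-1}^{k+1}.
\]
Let $\Delta_k$ be $k/2$ times the $(k+1)\times(k+3)$ second difference matrix, so that $\|\Delta_k\|\le2k$. The entries of $\Delta_k\phi_k(s)$ are the hat functions centred at $0,1/k,\ldots,1$. Thus, for a matrix $T$ with columns indexed by $j=0,\ldots,k$, the curve $T\Delta_k\phi_k(s)$ interpolates these columns linearly on $[0,1]$.

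For $l<L$, let $E_l$ be a $(k_{l+1}+3)\times(k_l+1)/2$ submatrix of a $\pm1$ Hadamard matrix of order at most $4\max(k_l,k_{l+1})$. Define
\[
T_l(i,j)=E_l(i,\lfloor j/2\rfloor)\,\{(j\bmod2)-i/k_{l+1}\},\qquad -1\le i\le k_{l+1}+1,\quad 0\le j\le k_l.
\]
The even columns and the odd columns each form $E_l$ with its rows multiplied by numbers in $[-2,2]$. So $\|T_l\|\le8\sqrt{\max(k_l,k_{l+1})}$. If $s=(2j+s')/k_l$ with an integer $0\le j\le(k_l-1)/2$ and $s'\in[0,1]$, the absolute value removes the signs:
\[
|T_l\Delta_{k_l}\phi_{k_l}(s)|=\phi_{k_{l+1}}(s').
\]

Let $t\in[0,1]$ be the first input coordinate. Set $a_1=\phi_{k_1}(t)$ and $a_{l+1}=|T_l\Delta_{k_l}a_l|$, and output $g=\sum_j(-1)^j(\Delta_{k_L}a_L)_j$. Since $|z|=\sigma(z)+\sigma(-z)$, this DNN fits the architecture, and
\[
S(\theta)\le C^L\sqrt{k_1k_L}\ \prod_{l\le L}k_l\ \prod_{l<L}\sqrt{\max(k_l,k_{l+1})}
=\frac{C^L(k_1\cdots k_L)^2}{\prod_{l<L}\sqrt{\min(k_l,k_{l+1})}}.
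\]
There are $\prod_{l<L}(k_l+1)/2$ disjoint intervals on which $a_L=\phi_{k_L}(s)$, where $s$ runs through $[0,1]$ with slope $k_1\cdots k_{L-1}$. Inside each of them, $g'$ has $k_L-1$ jumps of size $4k_1\cdots k_L$. The jumps add up to at least $2^{-L}(k_1\cdots k_L)^2$. Dividing $g$ by $S(\theta)$ completes the proof.\qed

\subsection{Proof of Theorem \ref{th:main}}

We use the following known results.
\begin{itemize}
\item[(F1)] By Sudakov's inequality \citep[Section 7.4]{ver18}, if $\|H\|_F\le1$, then $\{Hw:\|w\|^2\le r\}$ has a $\delta$-net of log-cardinality at most $Cr/\delta^2$.
\item[(F2)] If $X_1,\ldots,X_s$ are independent positive semidefinite $m\times m$ matrices with mean $I$ and norm at most $R$, then $\sum_iX_i\succeq(s/2)I$ with probability at least $1-me^{-s/(8R)}$ \citep[Theorem 1.1]{tro}.
\item[(F3)] A $k\times k'$ matrix with independent centred entries in $[-1,1]$ has norm at most $C(\sqrt k+\sqrt{k'}+t)$ with probability at least $1-2e^{-t^2}$ \citep[Theorem 4.4.5]{ver18}.
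\item[(F4)] A ReLU architecture with $P$ parameters has pseudodimension at most $C_LP\log P$ \citep{bhlm}. The pseudodimension bounds $D(\epsilon)$ for every $\epsilon>0$.
\end{itemize}

The upper bound rests on two lemmas. The second one describes a layer only up to a contraction, which the next weight matrix can absorb.

\begin{lemma}\label{le:sample}
Let $M=\sum_j\pi_ja_ja_j^T$, where $\pi$ is a probability vector and the vectors $a_j\in\R^m$ have norm at most $\delta$. Let $\mu>0$ and let $s\ge8(1+\delta^2/\mu)\log(2m)$ be an integer. Then there are indices $j_1,\ldots,j_s$ with
\[
M\preceq\frac2s\sum_{i=1}^sa_{j_i}a_{j_i}^T+\mu I.
\]
\end{lemma}

\pf Draw the indices independently from $\pi$ and apply (F2) to
\[
X_i=(M+\mu I)^{-1/2}(a_{j_i}a_{j_i}^T+\mu I)(M+\mu I)^{-1/2},
\]
which has mean $I$ and norm at most $1+\delta^2/\mu$.\qed

\begin{lemma}\label{le:layer}
Let $H$ have $m$ rows and $\|H\|_F\le1$. Let $k$ and $r$ be positive integers, $0<\lambda\le1/2$ and $\Gamma\ge\log(2mk/\lambda)$. There is a family $\cH$ of matrices $\tilde H$ with $\|\tilde H\|_F\le C\Gamma$, $\rank\tilde H\le C\Gamma k$ and
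\[
\log|\cH|\le C\Gamma^5\min\{(\rank H+1)k,\ r/\lambda\},
\]
which has the following property. For every $W$ with $k$ rows, $\|W\|\le1$ and $\rank W\le r$, and every $b\in\R^k$, the matrix
\[
G=\sigma(HW^T+\one b^T)-\one\sigma(b)^T
\]
satisfies $GG^T\preceq\tilde H\tilde H^T+\lambda I$ for some $\tilde H\in\cH$.
\end{lemma}

\pf Put $u(w,t)=\sigma(Hw+t\one)-\sigma(t)\one$. The columns of $G$ are $u(w_j,b_j)$, where the $w_j^T$ are the rows of $W$. We have $\|u(w,t)\|\le\|Hw\|$, and so $\|G\|_F\le1$. The vector $u(w,t)$ is $1$-Lipschitz in $Hw$ and $\sqrt m$-Lipschitz in $t$. If $\|Hw\|\le1$, it does not change when $t$ is truncated to $[-1,1]$. We construct one family for each term of the minimum.

For the first term, note that each $Hw_j$ lies in the unit ball of the column space of $H$. By the volume bound for nets, the set of all $G$ contains a $\sqrt{\lambda/2}$-net in the Frobenius norm of log-cardinality at most $C\Gamma(\rank H+1)k$. If $G_0$ is the point of the net closest to $G$, then $GG^T\preceq2G_0G_0^T+\lambda I$. Take $\tilde H=\sqrt2\,G_0$.

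For the second term, let
\[
\cU=\{u(w,t):\|Hw\|\le1,\ \|w\|^2\le r,\ t\in\R\}.
\]
Since $\|HW^T\|_F\le1$ and $\|W\|_F^2\le r$, we can choose $\rho_j>0$ with
\[
\rho_j^2\ge\|Hw_j\|^2+\|w_j\|^2/r,\qquad\sum_j\rho_j^2=2.
\]
By homogeneity, the $j$th column of $G$ is $\rho_ju_j$ with $u_j\in\cU$. Let $J\le C\Gamma$ be the least integer with $4^{-J}\le\lambda/8$. By (F1) and a grid for $t$, we can fix $2^{-i}$-nets $\cU_i$ of $\cU$ for $i=0,\ldots,J$, with $\cU_0=\{0\}$ and $\log|\cU_i|\le C\Gamma r4^i$. Passing through the nearest points of these nets gives
\[
u_j=\sum_{i=1}^Ja_{ji}+e_j,\qquad a_{ji}\in\cU_i-\cU_{i-1},\quad\|a_{ji}\|\le3\cdot2^{-i},\quad\|e_j\|\le2^{-J}.
\]
By the Cauchy--Schwarz inequality, $u_ju_j^T\preceq2J\sum_ia_{ji}a_{ji}^T+2e_je_j^T$. Therefore
\[
GG^T\preceq4J\sum_{i=1}^JM_i+\frac\lambda2I,\qquad M_i=\sum_j\frac{\rho_j^2}2a_{ji}a_{ji}^T.
\]
Apply Lemma \ref{le:sample} to each $M_i$ with
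\[
\mu=\lambda/(8J^2),\qquad s_i=\lceil8(1+9\cdot4^{-i}/\mu)\log(2m)\rceil.
\]
Let the columns of $\tilde H$ be the selected vectors, those of level $i$ being multiplied by $\sqrt{8J/s_i}$. Then $GG^T\preceq\tilde H\tilde H^T+\lambda I$ and $\|\tilde H\|_F^2\le72J\sum_i4^{-i}\le24J$. Also $\rank\tilde H\le Jk$, because every column is a multiple of some $a_{ji}$. Let $\cH$ consist of all matrices obtained in this way. The sets $\cU_i$ and the numbers $s_i$ do not depend on $(W,b)$, so
\[
\log|\cH|\le\sum_{i=1}^Js_i\,C\Gamma r4^i\le C\Gamma^2r\sum_{i=1}^J(4^i+1/\mu)\le C\Gamma^5r/\lambda.
\]
\qed

\subsubsection{Upper bound}

Fix $\bx_1,\ldots,\bx_m\in\cX$ and identify $f$ with the vector $m^{-1/2}(f(\bx_i))_{i\le m}$.

\begin{lemma}\label{le:cover}
For $0<\epsilon\le1$ there is a set $\cN\subset\R^m$ with
\[
\log|\cN|\le C_L\{\log(mn/\epsilon)\}^{2L+6}\,\Phi(\epsilon)
\]
such that every $f\in\cF$, after subtraction of its sample mean, is within $\epsilon$ of $\cN$.
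\end{lemma}

\pf Normalize so that $\|W^{(l)}\|\le1$ for all $l$. Let $Z_l$ be the matrix with rows $m^{-1/2}z^{(l)}(\bx_i)^T$. Fix $0<\eta\le1/2$ and put $\Gamma=3\log(mn/\eta)$. Let $\kappa=C\Gamma\ge1$, with the constant of Lemma \ref{le:layer}.

We construct families $\cH_0,\ldots,\cH_L$, where each $H\in\cH_l$ has $\|H\|_F\le1$ and $\rank H\le\kappa n_l$, such that every network satisfies
\begin{equation}\label{eq:ind}
\|Z_{l+1}-\kappa^l(HW^T+\one b^T)\|_F\le l\kappa^l\eta
\end{equation}
for some $H\in\cH_l$, some $b$, and some $W$ with $\|W\|\le1$ and $\rank W\le r_{l+1}$. The family $\cH_0$ consists of the single matrix with rows $m^{-1/2}\bx_i^T$.

Given $\cH_{l-1}$, apply Lemma \ref{le:layer} to each of its members with
\[
k=n_l,\qquad r=r_l,\qquad\lambda=\eta^2/r_{l+1}.
\]
Let $\cH_l$ consist of all the resulting matrices $\tilde H/\kappa$. Then
\[
\log|\cH_l|\le\log|\cH_{l-1}|+C\Gamma^6\Phi(\eta).
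\]
To check (\ref{eq:ind}), take the triple $(H,W,b)$ given by the case $l-1$, and the corresponding $G$ and $\tilde H$. Both $\sigma$ and $W^{(l+1)}$ are contractions. Hence $Z_{l+1}$ is within $(l-1)\kappa^{l-1}\eta$ of $\kappa^{l-1}G(W^{(l+1)})^T+\one b'^T$ for some $b'$. An inequality $GG^T\preceq YY^T$ implies that $G=YU$ with $\|U\|\le1$. Taking $Y=(\tilde H,\sqrt\lambda I)$, we get
\[
G=\tilde HU_1+\sqrt\lambda\,U_2,\qquad\|U_1\|,\|U_2\|\le1.
\]
Now $\sqrt\lambda\,\|U_2(W^{(l+1)})^T\|_F\le\sqrt{\lambda r_{l+1}}=\eta$. The matrix $W^{(l+1)}U_1^T$ has norm at most one and rank at most $r_{l+1}$. This proves (\ref{eq:ind}) for $l$.

For $l=L$, (\ref{eq:ind}) says that $f$ is within $L\kappa^L\eta$ of $\kappa^LHw$ plus a constant, where $\|w\|\le1$. By (F1) and the volume bound, $\{Hw:\|w\|\le1\}$ has an $\eta$-net of log-cardinality at most $C\Gamma^2\min(n_L,\eta^{-2})\le C\Gamma^2\Phi(\eta)$. Centring is a contraction, so we obtain a set $\cN$ with accuracy $(L+1)\kappa^L\eta$ and $\log|\cN|\le C_L\Gamma^6\Phi(\eta)$.

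Choose $\eta=\epsilon\{C'\log(mn/\epsilon)\}^{-L}$ with $C'\ge1$. Then $\Gamma\le3(1+L+L\log C')\log(mn/\epsilon)$, so the accuracy is at most $\epsilon$ when $C'$ is large enough in terms of $L$. Since $\Phi(\eta)\le(\epsilon/\eta)^2\Phi(\epsilon)$, the lemma follows.\qed

\subsubsection{Lower bound}\label{sec:lower}

Assume (\ref{eq:ass}) and put $\nu=\lceil\log_2n\rceil$. We write $a\lesssim b$ for $a\le\Lambda_n^Cb$. In particular $\nu\lesssim1$.

The {\em cost} of a network, possibly with vector output, is the product of the norms of its weight matrices. The cost of a composition is at most the product of the costs. Networks with the same input and depth can be run side by side, with their outputs stacked or added. The numbers of nodes then add, and the cost is at most the sum of the costs. To see this, rescale each network so that its first and last matrices have norm equal to the square root of its cost and the other matrices have norm one.

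Let $\psi$ be the triangular wave defined by $\psi(t)=t$ on $[-1/2,1/2]$ and $\psi(t+1)=-\psi(t)$. For an integer $j$ and $|t|\le1/2$,
\begin{equation}\label{eq:psi}
\psi(j+t)=(-1)^jt,\qquad2\psi(j+1/2)=(-1)^j.
\end{equation}
Let $t_0$ be a half-integer. On $[t_0,t_0+k]$ we can write $\psi(t)=\psi(t_0)+\sum_{i=0}^k\gamma_i\sigma(t-t_0-i)$ with $|\gamma_i|\le2$, where the right side is constant on either side of the interval. Hence $\psi$ can be applied to all entries of a vector in $[t_0,t_0+k]^J$ by one hidden layer with $(k+1)J$ nodes and cost at most $2(k+1)$. The outputs of this layer lie in $[-1/2,1/2]$ for every input.

For a power of two $A$, let $Q_A=\{0,1\}^{\log_2A}$ and let $(e_u)_{u\in Q_A}$ be the standard basis of $\R^A$. The Walsh--Hadamard matrix
\[
F_A=A^{-1/2}\big((-1)^{\xi^Tu}\big)_{\xi,u\in Q_A}
\]
is symmetric and orthogonal. Inner products of bit strings are taken over the integers, and $\oplus$ is addition modulo two. Let $A,B,R\le n$ be powers of two with $R\le A$. The construction has four steps.
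\medskip

\noindent[Step 1: addressing] One hidden layer with at most $4\nu A$ nodes and cost $\lesssim1$ maps $(u,v)\in Q_A\times Q_B$ to $(e_u,u,v)$.

Indeed, the linear map $u\mapsto(\xi^Tu)_{\xi\in Q_A}$ has norm at most $\sqrt{\nu A}$, and its entries lie in $[0,\nu]$ on $Q_A$. By (\ref{eq:psi}),
\[
e_u=A^{-1/2}F_A\big(2\psi(\xi^Tu+1/2)\big)_{\xi\in Q_A}.
\]
This takes $(\nu+1)A$ nodes and costs at most $4\sqrt\nu(\nu+1)$. At most $2\nu$ further nodes copy the nonnegative vector $(u,v)$.
\medskip

\noindent[Step 2: reading and translating a column] Let $w$ be a $B\times A$ matrix with columns $w_u=(w_u(x))_{x\in Q_B}$, and put $\hat w_u=F_Bw_u$. Let $u'\in Q_R$ denote the first $\log_2R$ bits of $u$. For $\zeta\in Q_R$, let $w^\zeta$ be the $B\times(A/R)$ submatrix formed by the columns with $u'=\zeta$. Put $M=C_1\sqrt\nu$, and call $w$ {\em flat} if
\[
\max_{u,\xi}|\hat w_u(\xi)|\le M,\qquad\max_\zeta\|w^\zeta\|\le M\sqrt{B+A/R}.
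\]
Suppose that the entries of $w$ are independent, centred and in $[-1,1]$. Hoeffding's inequality gives $\Pr\{|\hat w_u(\xi)|>M\}\le2e^{-M^2/2}$ for each of at most $4^\nu$ pairs $(u,\xi)$. Fact (F3), with $t$ a multiple of $\sqrt\nu$, applies to each of at most $2^\nu$ submatrices. So, for a large absolute constant $C_1$, the matrix $w$ is flat with probability greater than $1/2$.

We show that, for flat $w$, one hidden layer with at most $4\nu BR$ nodes and cost $\lesssim\sqrt{B+A/R}$ computes
\begin{equation}\label{eq:shift}
(e_u,u,v)\ \mapsto\ \big(w_u(v\oplus x)\big)_{x\in Q_B}.
\end{equation}
Let $T$ be the $BR\times A$ matrix with entries
\[
T_{(\xi,\zeta),u}=(-1)^{\zeta^Tu'}\,\hat w_u(\xi)/(2M),\qquad\xi\in Q_B,\ \zeta\in Q_R.
\]
Columns with different prefixes $u'$ are orthogonal. The block of columns with prefix $u'$ has norm $\sqrt R\,\|w^{u'}\|/(2M)$. Hence $\|T\|\le\sqrt{R(B+A/R)}$. Consider
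\[
t_{\xi,\zeta}=\xi^Tv+\zeta^Tu'+(Te_u)_{\xi,\zeta}\ \in\ [-1/2,\ 2\nu+1/2].
\]
This is a linear map of $(e_u,u,v)$ with norm at most $\sqrt{2\nu BR}+\|T\|\lesssim\sqrt{R(B+A/R)}$. By (\ref{eq:psi}),
\[
2M\psi(t_{\xi,\zeta})=(-1)^{\xi^Tv}\,\hat w_u(\xi),
\]
which is computed from $t$ with $(2\nu+2)BR$ nodes and cost $\lesssim1$. The right side does not depend on $\zeta$, and averaging over $\zeta$ is a linear map of norm $R^{-1/2}$. Finally, $F_B$ sends $((-1)^{\xi^Tv}\hat w_u(\xi))_\xi$ to the right side of (\ref{eq:shift}). Multiplying these bounds gives the stated cost.
\medskip

\noindent[Step 3: decoding] Let $q\ge d\ge2$ be powers of two and let $B=q^d$. Fix a basis of the field $\F_q$ over $\F_2$. This identifies $Q_B$ with $\F_q^d$, and $\oplus$ with addition. Let $I_0\subset\F_q$ be the span of the first $\log_2(q/d)$ basis elements. Then $I=I_0^d$ is a subcube of $Q_B$ with $B/d^d$ points.

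Take any labels $y:Q_A\times I\to\{-1,1\}$. For each $u$, interpolation gives a polynomial $P_u$ over $\F_q$, of degree less than $q/d$ in each variable, which equals $0$ where $y(u,\cdot)=1$ and equals $1$ where $y(u,\cdot)=-1$. Its total degree is at most $q-d\le q-2$. A polynomial in one variable of degree at most $q-2$ sums to zero over $\F_q$. Since the characteristic is two, it follows that
\[
\sum_{t\in\F_q\setminus\{0\}}P_u(v\oplus tx)=P_u(v)\qquad\mbox{for all }v,x\in\F_q^d.
\]
Let $\pi:\F_q\to\F_2$ be $\F_2$-linear with $\pi(1)=1$, and regard $\pi(P_u(x))$ as the integer $0$ or $1$. Put $w_u(x)=\pm\pi(P_u(x))$ with independent uniform signs. By Step 2 we can fix the signs so that $w$ is flat. The integers
\[
s_x=\sum_{t\in\F_q\setminus\{0\}}w_u(v\oplus tx)\ \in\ [1-q,\ q-1]
\]
have parities which do not depend on the signs. Therefore
\[
2\psi(s_x+1/2)=y(u,v)\qquad\mbox{for all }u\in Q_A,\ v\in I,\ x\in Q_B.
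\]
The map from the vector in (\ref{eq:shift}) to $(s_x)_x$ does not depend on $(u,v)$. It is a sum of $q-1$ permutation matrices, so its norm is less than $q$. Keep any $J\le B$ of the indices $x$ and average $2\psi(s_x+1/2)$ over them. The average has norm $J^{-1/2}$. Thus one more hidden layer, with at most $2qJ$ nodes and cost at most $8q^2J^{-1/2}$, outputs $y(u,v)$. Its output lies in $[-1,1]$ for every input.
\medskip

\noindent[Step 4: fitting the architecture] Fix $1\le l\le L$ and real numbers $A_0\in[r_l,n_{l-1}]$ and $B_0\in[r_{l+1},n_l]$. We show that there are $\gtrsim A_0B_0$ points of $\cX$ on which every $\pm1$ labelling is computed exactly by a network of the given architecture with
\begin{equation}\label{eq:cost}
S(\theta)\lesssim\sqrt{\frac{A_0B_0}{r_lr_{l+1}}}.
\end{equation}

Let $A$ be the largest power of two not exceeding $\max(1,A_0/(4\nu))$. Below we choose a power of two $B\le\max(1,B_0/(4\nu))$ with $B\gtrsim B_0$. By (\ref{eq:ass}), $4\nu A\le n_{l-1}$ and $4\nu B\le n_l$. Let $R$ be the largest power of two with $R\le A$ and $4\nu BR\le n_l$. Either $R=A$ or $R>n_l/(8\nu B)$, so
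\[
B+A/R\le2B+8\nu AB/n_l\lesssim A_0B_0/r_l.
\]

If $l=1$, the input points are $(e_u,u,v)/\sqrt{3\nu}$, padded with zeros. If $l\ge2$, they are $(u,v)/\sqrt{3\nu}$, padded with zeros. In the latter case, layers $1,\ldots,l-2$ copy the input, which (\ref{eq:ass}) permits, and layer $l-1$ performs Step 1. Undoing the scaling of the input costs $\sqrt{3\nu}$. Layer $l$ performs Step 2. So the vector in (\ref{eq:shift}) is obtained at cost $\lesssim\sqrt{A_0B_0/r_l}$. Unused nodes have zero weights. Once a label $y$ has been computed, each remaining layer passes it on as $\sigma(y+1)-1$ at cost one.

Let $d\ge2$ be the least power of two which is at least $\sqrt{\log n/\log\log n}$. Then $(2d)^d\lesssim1$ and $n^{1/d}\le\Lambda_n$.

{\em Case 1:} $r_{l+1}\ge4\nu d^d+2n^{1/d}$. Then $l<L$. Let $q$ be the largest power of two with $q^d\le B_0/(4\nu)$, and put $B=q^d$. We have $d\le q\le n^{1/d}$ and $B\ge B_0/(4\nu2^d)\gtrsim B_0$. Let layer $l+1$ perform Step 3 with
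\[
J=\min\{B,\lfloor n_{l+1}/(2q)\rfloor\}\gtrsim r_{l+1}.
\]
This gives (\ref{eq:cost}) for all labellings of the $AB/d^d\gtrsim A_0B_0$ points indexed by $Q_A\times I$.

{\em Case 2:} $r_{l+1}<4\nu d^d+2n^{1/d}$. Then $r_{l+1}\lesssim1$. Let $B$ be the largest power of two not exceeding $\max(1,B_0/(4\nu))$. Output the entry $x=0$ of (\ref{eq:shift}), which is $w_u(v)$. This gives (\ref{eq:cost}) for every flat sign matrix $w$, and hence for more than half of the labellings of $Q_A\times Q_B$. Since $\sum_{i<k/2}\binom ki\le2^{k-1}$, the Sauer--Shelah lemma provides at least $AB/2$ points on which all labellings occur.

\subsubsection{Proof of Theorem \ref{th:main}}

Divide the networks of Step 4 by the bound (\ref{eq:cost}). For some $\Lambda=\Lambda_n^C\ge1$, we find that at least $A_0B_0/\Lambda$ points are shattered with zero thresholds and margin $\Lambda^{-1}\sqrt{r_lr_{l+1}/(A_0B_0)}$. The product $A_0B_0$ can take any value in $[r_lr_{l+1},n_{l-1}n_l]$. For $\epsilon\le1/\Lambda$, choose
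\[
A_0B_0=\min\{n_{l-1}n_l,\ r_lr_{l+1}/(\Lambda\epsilon)^2\}.
\]
The margin is then at least $\epsilon$. Maximizing over $l$ gives $D(\epsilon)\ge\Phi(\epsilon)/\Lambda^3$, which is the lower bound.

We turn to the upper bound. If $\epsilon<1/n$, then $\Phi(\epsilon)=\max_ln_{l-1}n_l$ and (F4) applies. So let $1/n\le\epsilon\le1$, and suppose that $m\ge10$ points are shattered. Number them so that $s_1\ge s_2$, and consider only labellings with $y_1=1$ and $y_2=-1$. The functions that realize them are $1$-Lipschitz, so their sample means lie in $[s_1-2,s_2+2]$, an interval of length at most $4$.

By the Varshamov--Gilbert bound, at least $2^{m/16}$ of these labellings differ pairwise in at least $m/16$ places. The corresponding functions are at distance at least $\epsilon/2$ from each other. Lemma \ref{le:cover} at scale $\epsilon/10$, together with a grid for the mean, covers them by balls of radius $\epsilon/5$. Each ball contains at most one of them. Hence
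\[
m\le C_L\{\log(mn)\}^{2L+6}\,\Phi(\epsilon).
\]
Since $\Phi(\epsilon)\le n^2$, this implies $\log m\le C_L\log n$. Substituting back completes the proof.\qed

\subsection{Proof of Corollary \ref{co:rad}}

The functions in the supremum are bounded by $2$. By Lemma \ref{le:cover} and a grid for the mean, their empirical entropy at scale $\epsilon\le1$ is at most $C_L\{\log(mn/\epsilon)\}^{2L+6}N/\epsilon^2$. Dudley's entropy integral, truncated at $m^{-1/2}$, gives the upper bound.

For the lower bound, put $\epsilon=\Lambda_n^{-c_0}$. By the lower bound of Theorem \ref{th:main}, some $k=\lceil\epsilon N\rceil\le m$ points are shattered with margin $\epsilon$ and zero thresholds. Form a sample of size $m$ from these points, using each at least $\lfloor m/k\rfloor$ times. Label each point by the sign of the sum of its variables $\xi_i$. Khintchine's inequality gives
\[
\cR_m\ge\frac{\epsilon k}m\sqrt{\frac{\lfloor m/k\rfloor}2}\ge\frac\epsilon2\sqrt{\frac km}.
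\]
The restriction $|f(0)|\le1$ causes no loss. It holds whenever $f$ changes sign on $\cX$, and the two constant labellings are realized by $f=\pm1$.\qed

\subsection{Proof of Theorem \ref{th:data}}

Let $k=\lceil\log_2(4m)\rceil$. Apply Step 4 of Section \ref{sec:lower} with $L=3$, $l=2$, and all widths and both $A_0$ and $B_0$ equal to $\lceil\sqrt m\,\Lambda_m^C\rceil$. If $C$ is large, Case 1 applies and $Q_A\times I$ is a cube of dimension at least $k$. Thus every function $Y:\{0,1\}^k\to\{-1,1\}$ is computed by a network $\tilde Y$ with three hidden layers of at most $\sqrt m\,\Lambda_m^C$ nodes and cost at most $\Lambda_m^C$. Moreover $|\tilde Y|\le1$ on all of $\R^k$. It remains to hash the data into this cube.

Put $\eta=\delta/(2\sqrt p)$ and $\kappa=\eta/(16p)$, and let $\tau$ be uniform on $[0,\eta]$. Consider the coordinate hyperplanes at the levels $\tau+j\eta\in[-2,2]$, $j\in\mathbb{Z}$. There are $J\le Cp/\eta$ of them. Let $a_1(\bx),\ldots,a_J(\bx)$ be the signed distances to them, and define
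\[
\beta_j(\bx)=\min\{1,\sigma(a_j(\bx)/\kappa)\},\qquad
\gamma(\bx)=\sum_{j=1}^J\min\{1,\sigma(2-|a_j(\bx)|/\kappa)\}.
\]
These functions are computed by one hidden layer with at most $6J$ nodes. If $\gamma(\bx)<1$, then $\beta(\bx)\in\{0,1\}^J$. Two data points with $\gamma<1$ and opposite labels have different vectors $\beta$, because some coordinate differs by at least $2\eta$. For each data point, $\Pr\{\gamma(\bx_i)>0\}\le4p\kappa/\eta=1/4$.

Let $U$ be a uniformly random $k\times J$ matrix with entries in $\{0,1\}$. A second hidden layer computes
\[
\chi(\bx)=1/2-\psi(U\beta(\bx)+1/2),
\]
which equals $U\beta(\bx)$ modulo two when $\gamma(\bx)<1$. The sizes and costs of these two layers are at most $(\Lambda_mp/\delta)^C$. Define $Y(z)=-1$ if $z=\chi(\bx_i)$ for some $i$ with $y_i=-1$ and $\gamma(\bx_i)<1$, and $Y(z)=1$ otherwise. Then
\[
g(\bx)=\sigma\big(\tilde Y(\chi(\bx))-\gamma(\bx)\big)
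\]
is a network with six hidden layers, in which the nonnegative value $\gamma(\bx)$ is copied from layer to layer.

The function $g$ vanishes at every negative data point, since there either $\gamma\ge1$ or $\tilde Y\circ\chi=-1$. Now fix a positive data point. Given any $\tau$ for which it has $\gamma=0$, its hash equals that of some negative point with $\gamma<1$ with probability at most $m2^{-k}\le1/4$. So $g=1$ at this point with probability at least $1/2$.

Take $k$ independent copies $g_1,\ldots,g_k$. With probability at least $1-m2^{-k}>0$, every positive point has $g_j=1$ for some $j$. Then $f=2\sum_jg_j-1$ satisfies $y_if(\bx_i)\ge1$ for all $i$. If $c_1$ is large, its layers have at most $K\sqrt m$ nodes and its cost is at most $K$. Dividing $f$ by $K$ completes the proof.\qed

\end{document}
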